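# On the Runtime of Iterated Greedy on Planted Cliques: A Short Proof for Cliques with Private Vertices, and Counterexamples in General

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main runtime theorem of Chalupa's paper on order-based clique covering asserts that iterated greedy (IG) solves an $n$-vertex graph with planted cliques in $\mathcal{O}(n^4)$ time, provided that some class is a proper subset of a planted clique at each iteration. This theorem cannot be proved at full strength, because it is false. We give a 12-vertex counterexample with infinite expected runtime, and a second family with exponential expected runtime. We then replace the hypothesis by the requirement that every planted clique has a vertex with no outside neighbor. For such graphs, a proof of a few lines shows that IG with uniformly random reorderings needs $\mathcal{O}(n^3\log n)$ expected time. The other two theorems of that paper, on the existence of an optimal permutation and on sparse biclique graphs, are obtained at full strength.

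**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory

**General Terms**

Algorithms, Theory

**Keywords**

Clique Covering, Iterated Greedy, Planted Cliques, Runtime Analysis

## 1. INTRODUCTION

Consider a graph $G=[V,E]$ with $n$ vertices. A *covering* is a partition of $V$ into cliques, called its *classes*. It is *optimal* if it has the least possible number $\vartheta(G)$ of classes. A *graph with planted $r$-cliques* comes with a covering $K_1,\dots,K_t$ by cliques of size $r$. Edges joining different planted cliques are *inter-clique edges*. We call a vertex *private* if it lies on no inter-clique edge.

Chalupa [2] studies greedy clique covering (GCC), which turns a permutation of $V$ into a covering, and the iterated greedy algorithm (IG), which repeatedly shuffles the classes and reapplies GCC. That paper states three theorems, in which time means expected time.

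- **(A)** [2, Theorem 1]. Every graph has a permutation on which GCC is optimal.
- **(B)** [2, Theorem 2]. With two planted $r$-cliques and fewer than $r$ inter-clique edges, IG reaches the optimum in $\mathcal{O}(n^3)$ time.
- **(C)** [2, Theorem 3]. With any number of planted cliques, IG reaches the optimum in $\mathcal{O}(n^4)$ time if the *subclique condition* holds at each iteration: some class is a proper subset of a planted clique.

We regard (C) as the main theorem. **We do not prove (C) as stated, since it is false.** Instead, we prove a better bound for a narrower class of graphs, those in which every planted clique has a private vertex. This class includes both families for which [2] gives a runtime bound: the graphs in (B) and their disjoint unions.

The simplification comes from examining the *last* class of the shuffled order rather than the first. If this class contains none of a fixed choice of private vertices, one per planted clique, then it disappears. This observation replaces the exhaustive enumeration and the induction used for (B) in [2], and it works for any number of cliques.

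Sections 3 and 4 contain the complete proofs of (A), (B) and the corrected form of (C). Section 5 is needed only for the negative results.

## 2. RELATED WORK

IG was introduced for graph coloring by Culberson [5]. Lemma 1 below is his observation, translated to the complementary graph, and the derivation of (A) from it is standard. The summation of waiting times in Theorem 2 is the method of fitness-based partitions [8], which is also used in [2]. Private vertices are simplicial vertices, a familiar tool in clique covering.

In [2], the scarcity of inter-clique edges is used to find a class inside a planted clique. That paper also notes that IG can get stuck on two triangles joined by a perfect matching. This trap violates the subclique condition, but it becomes one half of our first counterexample.

Chalupa [3] later analyzed block-based operators on paths and on complements of bipartite graphs, and gave graphs on which the search gets stuck with overwhelming probability. Chalupa and Pospíchal [4] report expected polynomial bounds for IG on triangle-free graphs and on certain sparse random graphs. IG can be run with several reordering operators. Our Theorem 4 excludes a polynomial bound on triangle-free graphs for the uniformly random reordering, and says nothing about other operators. We know of no earlier refutation of (C).

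Our second counterexample adapts the layered graphs on which Sasaki and Hajek [9] and Giel and Wegener [6] proved lower bounds for randomized matching heuristics. The idea that an augmenting path tends to grow is theirs. The vertex deletion argument in Lemma 2 comes from online matching [1, 7]. All the facts we need are proved below.

## 3. THE ORDER-BASED REPRESENTATION AND THE IG ALGORITHM

GCC reads the vertices in a given order. Each vertex receives the least positive label that is not carried by an earlier non-neighbor. Vertices with equal labels form the classes. A label can be tested by comparing the number of neighbors carrying it with the size of its class, so one run takes $\mathcal{O}(n+|E|)$ time.

IG obtains a covering $S_0$ by applying GCC to a uniformly random permutation. To obtain $S_{i+1}$, it lists the classes of $S_i$ as contiguous *blocks*, in uniformly random order, and applies GCC again. The order inside a block is irrelevant, since a block contains no pair of non-neighbors. Let $I$ be the first index $i$ for which $S_i$ is optimal, with $I=\infty$ if there is none.

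**Lemma 1 [5].**
If a permutation consists of blocks that are cliques, then GCC gives each vertex of the $j$-th block a label at most $j$. In particular, IG never increases the number of classes.

**Proof.**
An earlier non-neighbor of such a vertex lies in an earlier block. By induction, its label is less than $j$. Thus, label $j$ is available. $\square$

**Theorem 1.**
Every graph $G$ has a permutation on which GCC produces $\vartheta(G)$ classes.

**Proof.**
Apply Lemma 1 with the classes of an optimal covering as blocks. $\square$

## 4. ANALYSIS OF IG ON PLANTED CLIQUES WITH PRIVATE VERTICES

### 4.1 The Last Class

**Theorem 2.**
Suppose that each of the planted cliques $K_1,\dots,K_t$ has a private vertex. Then
$$\mathbb{E}[I]\le n+t\ln n .$$
Hence, IG reaches the optimum in $\mathcal{O}(n^3\log n)$ expected time.

**Proof.**
Choose a private vertex $a_j\in K_j$ for each $j$. These vertices are pairwise non-adjacent. Therefore, $\vartheta(G)=t$, and in a covering with $k>t$ classes, exactly $k-t$ classes contain no $a_j$.

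With probability $(k-t)/k$, one of these classes is placed last. Let $v$ be any of its vertices, say $v\in K_j$. By Lemma 1, the earlier blocks use only labels up to $k-1$, and one of these blocks contains $a_j$. Since $a_j$ is private, all vertices carrying its label lie in $K_j$, so this label is available to $v$. The new covering thus has at most $k-1$ classes.

As the number of classes never increases,
$$\mathbb{E}[I]\le\sum_{k=t+1}^{n}\frac{k}{k-t}=n-t+t\sum_{s=1}^{n-t}\frac1s\le n+t\ln n .$$
Each iteration takes $\mathcal{O}(n^2)$ time. $\square$

On these graphs, every suboptimal covering satisfies the subclique condition. Indeed, the class of $a_j$ is a subset of $K_j$, and equality for all $j$ would make the covering optimal. Theorem 2 therefore establishes a case of (C), under a hypothesis that can be checked before IG is run.

### 4.2 Sparse Biclique Graphs and Other Cases

**Corollary 1.**
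If each planted $r$-clique meets fewer than $r$ inter-clique edges, then IG reaches the optimum in $\mathcal{O}(n^3)$ expected time.

**Proof.**
Fewer than $r$ inter-clique edges cannot touch all $r$ vertices of a planted clique, so Theorem 2 applies with $t=n/r$. Since $|E|=\mathcal{O}(nr)$, the expected time is $\mathcal{O}(nr(n+t\ln n))=\mathcal{O}(n^2(r+\ln n))$. $\square$

The case $t=2$ is exactly (B). The corollary also covers disjoint unions of such graphs, for which [2] gives $\mathcal{O}(n^4)$ when $r$ is constant.

If inter-clique edges are drawn independently with probability $p_{out}$, a given planted clique lacks a private vertex with probability at most $(np_{out})^r$. Theorem 2 then applies with probability at least $1-t(np_{out})^r$.

## 5. ANALYSIS OF IG UNDER THE SUBCLIQUE CONDITION

The argument for (C) in [2] places a proper subset of a planted clique first and concludes that GCC completes this clique. It then measures progress by the number of completed cliques. Both steps can fail. An outside vertex may join the first class before the missing vertices do, and a completed clique may be broken in a later iteration.

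### 5.1 Infinite Expected Runtime

The subclique condition might be required at all iterations, or only at the suboptimal ones. The next theorem refutes (C) under both readings.

**Theorem 3.**
For every $r\ge3$, there is a graph with four planted $r$-cliques such that the planted covering is optimal, every output of GCC satisfies the subclique condition, and $\Pr[I=\infty]>0$.

**Proof.**
Fix $a\in K_1$ and $b\in K_2$. Join $a$ to all of $K_2$, and $b$ to all of $K_1$. Join $K_3$ to $K_4$ by a perfect matching. The graph has two components and neither is a clique, so $\vartheta(G)=4$.

In any output of GCC, consider the class with the least label among those inside $K_1\cup K_2$. Every other vertex of this component has a non-neighbor in it, so it is a maximal clique. It is therefore $K_1\cup\{b\}$ or $K_2\cup\{a\}$. The rest of the component is $K_2\setminus\{b\}$ or $K_1\setminus\{a\}$, and so the subclique condition holds.

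The $r$ matching edges are maximal cliques. Whenever they are read as blocks, each receives a label of its own, and they are all classes of the output. With probability at least $1/(4r)!$, they are blocks of the initial permutation. They then remain classes forever, and every $S_i$ has at least $r+2>4$ classes. $\square$

For $r=3$, this graph has 12 vertices. GCC treats components separately, and their initial orders are independent. Hence, on $m$ disjoint copies, IG ever reaches the optimum with probability at most $(1-1/12!)^m$. Thus, (C) also fails as a high-probability statement on large sparse graphs.

### 5.2 Exponential Expected Runtime

In the previous example, two planted cliques are not maximal. We now show that excluding this feature does not rescue (C).

For each $v\in\{1,\dots,L\}\times\{1,\dots,w\}$, take a planted edge $a_vb_v$. The first coordinate of $v$ is its *layer*. Add an edge $b_ua_v$ whenever $v$ is one layer above $u$. Call the resulting bipartite graph $H$, and let $N=2wL$ be its number of vertices. The planted matching is its only perfect matching, since it is forced layer by layer from the bottom.

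A covering of $H$ consists of a matching and of singletons, which we call *free* vertices. There are equally many free $a$-vertices and free $b$-vertices. On $H$, GCC matches each arriving vertex to its earliest *waiting* neighbor, where waiting means read but unmatched. If there is no such neighbor, the vertex waits. In particular, no two free vertices of an output are adjacent.

**Lemma 2.**
Start IG on $H$ from any distribution of permutations. Let $q$ be the probability that $S_0$ is suboptimal, and suppose that $I$ is finite almost surely. Then, with probability at least $q/(N+1)$, some $S_i$ has exactly two free vertices.

**Proof.**
We first show that deleting one vertex from the input of GCC changes the final number of free vertices by one. Run GCC on both inputs in parallel. Just after the deleted vertex is read, the two waiting sets have the form $F$ and $F\cup\{x\}$, in some order. The next vertex is treated identically in both runs, unless it is matched to $x$. In that case, $F\cup\{x\}$ becomes $F$, while $F$ gains or loses one vertex. The two sets thus always differ in exactly one vertex.

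Let $S$ be a suboptimal output of GCC. Since its free vertices are non-adjacent, one of its classes is an inter-clique edge $e$. Take a block order that turns $S$ into the optimum, and move $e$ to the front. GCC now keeps $e$ and processes the former order with two vertices deleted. The result has at most two free vertices. It contains $e$, so it is not optimal and has exactly two.

This map between block orders is at most $N$-to-one. Hence, a step from $S$ to the optimum is at most $N$ times as likely as a step to a covering with two free vertices.

Let $p$ be the probability in the lemma. Sum the last inequality over all iterations and all $S$ with more than two free vertices, weighted by the probability of being at $S$. A run leaves this set of coverings at most once, by Lemma 1. Therefore, the probability of starting suboptimally and never having exactly two free vertices is at most $Np$. This gives $q\le p+Np$. $\square$

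**Lemma 3.**
There are constants $w$ and $c>0$ with the following property for all $L$. Started from an output of GCC on $H$ with two free vertices, IG is still suboptimal after $\lfloor c2^L\rfloor$ iterations with probability at least $1/2$.

**Proof.**
Let $S$ be such an output. Call a planted edge *intact* if it is a class of $S$, and *broken* otherwise. The symmetric difference of the matching of $S$ and the planted matching has no cycle, as the perfect matching is unique. It is therefore a single path. The classes other than intact edges are
$$C_0=\{a_{v_1}\},\qquad C_j=\{b_{v_j},a_{v_{j+1}}\}\quad(0<j<\ell),\qquad C_\ell=\{b_{v_\ell}\},$$
where $v_1,\dots,v_\ell$ lie in consecutive ascending layers and $\ell\ge2$ is the number of broken edges. Suppose that the next iteration restores $R$ broken edges and breaks $B$ intact ones. The new number of broken edges is $\ell'=\ell-R+B$.

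*Few edges are restored.* Between two blocks, the classes built so far and the unread blocks form a covering with at most $|S|$ classes, by Lemma 1. So at most one $a$-vertex and one $b$-vertex are waiting at such a moment. An $a$-vertex other than $a_{v_1}$ is left waiting after its block only if its block partner was matched to the previously waiting $a$-vertex.

Consequently, the waiting $a$-vertex first runs through an initial segment of $a_{v_1},a_{v_2},\dots$, restoring one edge at each move. Once it is matched along an inter-clique edge, it can only descend through intact edges, because all blocks $C_j$ with a $b$-vertex in a lower layer have been read. In particular, it never lies above the layer of $v_\ell$. It restores at most $D$ edges, where $D$ is the largest $m$ such that $C_0,\dots,C_m$ are read in this relative order.

Reversing the layers and exchanging $a$ with $b$ is a symmetry of $H$. Thus, the waiting $b$-vertex restores at most $D'$ edges, where $D'$ is defined in the same way from $C_\ell,C_{\ell-1},\dots$. Both $\Pr[D=m]$ and $\Pr[D'=m]$ are at most $1/m!$, so
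$$\mathbb{E}[4^R]\le\mathbb{E}[4^{D+D'}]\le\tfrac12\,\mathbb{E}[16^D+16^{D'}]\le e^{16}.\tag{1}$$

*Many edges are broken.* Suppose that $\ell\le L-24$. By symmetry, we may assume that at least 12 layers lie above $v_\ell$. Generate the block order by giving the blocks independent uniform times in $[0,1]$. Let $x$ be the time of $C_\ell$, and put $\delta=w^{-1/2}$. Consider the following conditions.

1. We have $\delta<x<1-12\delta$, and the time of $C_{\ell-1}$ is outside $(x-\delta,x+\delta)$.
2. Some intact edge in the layer of $v_{\ell-1}$ has its time in $(x-\delta,x)$.
3. For each $j=1,\dots,12$, some intact edge $j$ layers above $v_\ell$ has its time in $(x+(j-1)\delta,\,x+j\delta)$.

They all hold except with probability at most $\varepsilon=15\delta+13(1-\delta)^{w-1}$, which tends to $0$ as $w$ grows.

Assume that they hold. If $a_{v_\ell}$ were waiting at time $x$, it would have waited throughout $(x-\delta,x)$ by condition 1. It would then have been matched to the $b$-vertex supplied by condition 2, a contradiction. No $a$-vertex of a higher layer is waiting either, so $b_{v_\ell}$ starts to wait at time $x$.

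By conditions 1 and 3, $b_{v_\ell}$ is matched into the next layer before time $x+\delta$. From then on, the waiting $b$-vertex can only move upwards. By condition 3 and induction on $j\le12$, it has risen at least $j$ layers by time $x+j\delta$. Each rise breaks an intact edge, so $B\ge12$.

*The resulting drift.* Since $e^{16}<4^{12}$, we can fix $w$ so that $e^{16}(4^{-12}+\varepsilon)\le1$. For $\ell\le L-24$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb{E}[2^{R-B}]^2\le\mathbb{E}[4^R]\,\mathbb{E}[4^{-B}]\le1 .$$
For $\ell>L-24$, (1) gives $\mathbb{E}[2^{-\ell'}]\le e^8\,2^{24-L}$. In both cases,
$$\mathbb{E}[2^{-\ell'}]\le2^{-\ell}+e^8\,2^{24-L}.$$
This also holds at the optimum, where $\ell=\ell'=0$. By Lemma 1, it therefore applies at every subsequent iteration.

Initially $2^{-\ell}\le1/4$, while $2^{-\ell}=1$ at the optimum. The probability of being optimal after $T$ iterations is thus at most $1/4+Te^8\,2^{24-L}$. Take $c=e^{-8}2^{-26}$. $\square$

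**Theorem 4.**
For every fixed $r\ge2$, there are arbitrarily large connected graphs of bounded degree with planted $r$-cliques such that:

- no clique has more than $r$ vertices, and the planted covering is the only optimum;
- every suboptimal output of GCC satisfies the subclique condition;
- $\mathbb{E}[I]\ge2^{\Omega(n)}$.

**Proof.**
Take $H$ with $L\ge2$ and with $w$ from Lemma 3. Replace each $a_v$ by $r-1$ mutually adjacent copies, each adjacent to the neighbors of $a_v$. These copies and $b_v$ form a planted $r$-clique. The graph is connected, has bounded degree, and has $n=rwL$ vertices. Its maximal cliques have size $r$ and correspond to the edges of $H$. Optimal coverings therefore correspond to perfect matchings of $H$, which proves the first claim.

Copies of a vertex have the same non-neighbors, so GCC gives them all the label of the first copy. Hence, IG behaves exactly as on $H$, except for the distribution of the initial permutation. A free vertex of $H$ corresponds to a class properly contained in a planted clique, which proves the second claim.

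The initial permutation begins with the two ends of an inter-clique edge with probability at least $1/n^2$, and then $S_0$ is suboptimal. We may assume that $I$ is finite almost surely, as otherwise $\mathbb{E}[I]=\infty$. Since $N\le n$, Lemmas 2 and 3 yield
$$\mathbb{E}[I]\ge\frac{\lfloor c2^L\rfloor}{2n^2(n+1)}=2^{\Omega(n)}.\qquad\square$$

## 6. CONCLUSION AND DISCUSSION

The subclique condition does not imply the $\mathcal{O}(n^4)$ bound stated in [2]. When imposed at all suboptimal iterations, it implies no polynomial bound even if the planted cliques are maximum cliques and form the unique optimum.

A private vertex in each planted clique is sufficient. Looking at the last class then gives at most $n+t\ln n$ expected iterations, and the sparse biclique theorem of [2] follows as a special case. We do not claim that private vertices are necessary. In particular, our results do not determine the runtime on typical random instances in which some planted cliques lack them, and they do not contradict the experiments in [2].

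## 7. REFERENCES

[1] B. Birnbaum and C. Mathieu. On-line bipartite matching made simple. *ACM SIGACT News*, 39(1):80–87, 2008.

[2] D. Chalupa. On the efficiency of an order-based representation in the clique covering problem. In *Proceedings of GECCO 2012*. ACM, 2012.

[3] D. Chalupa. An analytical investigation of block-based mutation operators for order-based stochastic clique covering algorithms. In *Proceedings of GECCO 2013*. ACM, 2013. doi:10.1145/2463372.2463436.

[4] D. Chalupa and J. Pospíchal. Analysis of an iterated greedy heuristic for vertex clique covering. University of Hull repository, output 444539.

[5] J. C. Culberson. Iterated greedy graph coloring and the difficulty landscape. Technical Report TR 92-07, University of Alberta, 1992.

[6] O. Giel and I. Wegener. Searching randomly for maximum matchings. *Electronic Colloquium on Computational Complexity*, Report TR04-076, 2004.

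[7] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *Proceedings of STOC 1990*, pages 352–358. ACM, 1990.

[8] F. Neumann and C. Witt. *Bioinspired Computation in Combinatorial Optimization: Algorithms and Their Computational Complexity.* Springer, 2010.

[9] G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35(2):387–403, 1988.
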